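# Strategic Alliance Without Foresight for the Blockchain Governance Game

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the timing of the alliance request in the *Strategic Alliance for Blockchain Governance Game*. In that game the defender calls its $\eta$ allies at the last observation before the attacker reaches a majority, a moment which can be recognized only afterwards. Here the defender must divide $\eta$ requests among the observations as they come, and an ally who accepts serves for one observation period. Assume that the attacker's gain per period has a positive (possibly infinite) exponential tail rate, and that the attacker starts much further than $\sqrt\eta$ from the majority. Then the bursting probability is $\exp\{-(1+o(1))\gamma\eta\}$ with foresight, while its optimal value without foresight is $\exp\{-(1+o(1))\sqrt{2\gamma\kappa\eta}\}$. Both constants are explicit, and an explicit request rule attains the second exponent. In this regime the cost-optimal alliance grows like the square of the alliance needed with foresight. For memoryless observations the second-order term of the exponent is also obtained.

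## 1. INTRODUCTION

A Blockchain network is secure only while no attacker controls half of it. The *Blockchain Governance Game* of Kim [1] models a majority attack as a Poisson process which is observed at renewal epochs, and analyzes it by the first excess theory of Dshalalow [4]. In the *Strategic Alliance for Blockchain Governance Game* (SABGG) [2], the defender has $\eta$ allies, each of whom accepts a request for help with probability $\varrho$. The network survives if the accepting allies outnumber the attacker's excess over one half.

In [1], [2] and the multi-layered extension [3], the defender acts at $t_{\nu-1}$, where $t_\nu$ is the first observation at which the attacker has reached one half. This is not a stopping time, since it depends on the attacker's next gain. A real defender who calls the allies may have called too early, and must then call again. This paper asks: **how much protection do $\eta$ requests give to a defender who cannot foresee $t_{\nu-1}$?**

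To pose the question one must say how long an ally serves. We take one observation period, which is the time the ally is needed in [2]. Under the tail and distance assumptions stated in the abstract, $\eta$ requests without foresight then give the same leading exponent as $\sqrt{2\kappa\eta/\gamma}$ requests with foresight (Theorem 1). When the tail rate is finite, a longer fixed term of service does not remove the square root (Corollary 3).

To our knowledge this question has not been studied. Its closest relatives are the following.

- Stopping at the last success was solved by Bruss [5], and Matsui and Ano [6] treat several chances. There each chance is indivisible, and the number of chances is fixed.
- In the bomber problem of Klinger and Brown [7], unreliable units are rationed over Poisson encounters, all of which are dangerous. Bartroff, Goldstein and Samuel-Cahn [8] found its small-time exponent by balancing the rarity of many encounters against the division of the stock. The same balance appears in Theorem 2(c).
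- Exponents of square-root order and time-dependent exponential tilting are known from the area under a random walk excursion [9, 10]. We borrow the idea of such tilting, with a different schedule.
- The expected maximum of a family of likelihoods, which controls our rule, is the quantity used by Shtarkov [11] in universal coding.

The proofs do not use the formulas of [2].

Section 2 introduces the model and states the main theorems. Section 3 constructs the request rule, proves the matching lower bound, and derives the optimal size of the alliance. Section 4 treats the memoryless observation process and revisits the numerical setup of [2]. One calculation is placed in Appendix A.

## 2. STOCHASTIC MODEL FOR ALLIANCE REQUESTS

### 2.1 Basic Stochastic Model

The network has $N$ nodes. The attacker (player C) gains nodes according to a Poisson process of rate $\lambda_c>0$. The network is observed at epochs $t_0<t_1<\cdots$, whose spacings are i.i.d., independent of the attack, and distributed as a variable $U$ with finite mean $\widetilde\alpha$. The gains $J_1,J_2,\dots$ of the successive periods are independent copies of a variable $J$ with

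$$\mathbb E[y^J]=\alpha(\lambda_c(1-y)),\qquad \alpha(\theta)=\mathbb E[e^{-\theta U}],\qquad m:=\mathbb E[J]=\lambda_c\widetilde\alpha. \tag{2.1}$$

Note that $P\{J=k\}>0$ for every $k\ge0$. For a given integer $C_0$, let $C_n=C_0+J_1+\cdots+J_n$. The *margin* and the *exit index* are

$$D_n=\lceil N/2\rceil-C_n,\qquad d:=D_0\ge1,\qquad \nu=\inf\{n:D_n\le0\}. \tag{2.2}$$

At each epoch $n<\nu$ the defender (player G) sends an integer number $Y_n\ge0$ of requests. This number is measurable with respect to a $\sigma$-algebra $\mathcal F_n$ which contains the whole past, including earlier answers and any private randomization. The future gains are independent of $\mathcal F_n$. A *strategy* must satisfy

$$\sum_{n<\nu}Y_n\le\eta\quad\text{a.s.} \tag{2.3}$$

Given $\mathcal F_n$, the number $B_n$ of acceptances is binomial $(Y_n,\varrho)$ and independent of the future gains. These allies serve during $(t_n,t_{n+1}]$. Unless stated otherwise, $0<\varrho<1$.

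As in [2, (3.2)], the game ends at $t_\nu$, and the network *bursts* if $C_\nu-B_{\nu-1}\ge N/2$. Let $B(y)$ denote an independent binomial $(y,\varrho)$ variable. Then

$$P\{\text{burst}\}=\mathbb E\sum_{n<\nu}r(D_n,Y_n),\qquad r(x,y):=P\{J\ge x+B(y)\}. \tag{2.4}$$

Let $q^*_\eta$ be the infimum of (2.4) over all strategies. The defender of [2], who sends all requests at $t_{\nu-1}$, has bursting probability

$$q^1_\eta=\sum_{x=1}^d u(d-x)\,r(x,\eta),\qquad u(x):=\sum_{n\ge0}P\{J_1+\cdots+J_n=x\}. \tag{2.5}$$

We have $0<u(x)\le u(0)=1/P\{J>0\}$. The renewal theorem for aperiodic integer variables [12, Ch. XIII] gives $u(x)\to1/m$, and hence $u_*:=\inf_xu(x)>0$.

The answer is expressed through

$$\psi(v)=-\log\mathbb E[e^{-vJ}]=-\log\alpha\big(\lambda_c(1-e^{-v})\big). \tag{2.6}$$

This function is concave and increases from $0$ to $p:=\psi(\infty)=-\log P\{J=0\}<\infty$. For $0\le s\le\infty$ put

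$$\gamma(s)=-\log(1-\varrho+\varrho e^{-s}),\qquad \kappa(s)=2\int_0^1(1-z)\,\psi\!\left(\frac{sz}{1-z}\right)dz. \tag{2.7}$$

Both functions are continuous and increasing on $[0,\infty]$ and vanish at $0$. Also $\kappa(\infty)=p$.

**Theorem 1.** *Suppose that the tail rate*

$$\ell=\lim_{x\to\infty}-\tfrac1x\log P\{J\ge x\}\in[0,\infty]$$

*exists. If $\eta\to\infty$ and $d/\sqrt\eta\to\infty$, then*

$$\frac{-\log q^1_\eta}{\eta}\to\gamma(\ell),\qquad \frac{-\log q^*_\eta}{\sqrt\eta}\to\sqrt{2\gamma(\ell)\kappa(\ell)}. \tag{2.8}$$

The condition on $d$ is automatic when $C_0$ is fixed and $\eta\le N/2$, as in [2]. Bounded observation intervals give $\ell=\infty$. Gamma intervals with rate parameter $\theta$ give a negative binomial $J$ and $\ell=\log(1+\theta/\lambda_c)$.

### 2.2 Bounds for the Bursting Probability

Theorem 1 follows from more precise bounds. Write $L_s=\sqrt{2\gamma(s)\kappa(s)\eta}$. Throughout, $K$ is a positive constant which may change from line to line. It depends only on the law of $J$, on $\varrho$, and on the numbers $s$ and $A$ below.

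**Theorem 2.** *Let $0<s<\infty$ and $A>0$. In (a) and (b), $\varrho=1$ is allowed.*

*(a) If $P\{J\ge x\}\le Ae^{-sx}$ for all integers $x\ge1$, then for all $\eta,d\ge1$,*

$$q^*_\eta\le K\sqrt\eta\;e^{-L_s}.$$

*(b) If $P\{J\ge x\}\ge Ae^{-sx}$ for all integers $x\ge1$, then for $\eta\ge K$ and $d\ge K\sqrt\eta$,*

$$q^*_\eta\ge K^{-1}\sqrt\eta\,(\log\eta)^{-s}e^{-L_s}.$$

*(c) With no tail assumption, $q^*_\eta\ge K^{-1}e^{-L_\infty}$ for all $\eta,d\ge1$.*

Since $\mathbb E[e^{-sB(y)}]=e^{-\gamma(s)y}$, the hypotheses of (a) and (b) give, respectively,

$$r(x,y)\le Ae^{-sx-\gamma(s)y}\qquad\text{and}\qquad r(x,y)\ge Ae^{-sx-\gamma(s)y}. \tag{2.9}$$

Since all requests may be refused, we always have

$$r(1,y)\ge P\{J>0\}\,e^{-\gamma(\infty)y}. \tag{2.10}$$

*Proof of Theorem 1.* The hypothesis of (a) holds for every $s\in(0,\ell)$, and that of (b) for every finite $s>\ell$. Let $s\to\ell$ from each side. For $\ell=\infty$ use (c) in place of (b), and for $\ell=0$ use $q^*_\eta\le1$ in place of (a). This gives the second limit. By (2.5),

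$$u_*\,r(1,\eta)\le q^1_\eta\le u(0)\sum_{x\ge1}r(x,\eta).$$

The first limit follows in the same way from (2.9) and (2.10). ∎

## 3. STRATEGIC ALLIANCE WITHOUT FORESIGHT

### 3.1 Preliminaries

Fix $s\in(0,\infty)$ and write $\gamma=\gamma(s)$, $\kappa=\kappa(s)$. The dangerous attacks slow down near the threshold and so force many requests. They are described by the tilted laws

$$P_v\{J=x\}=f_v(x)P\{J=x\},\qquad f_v(x)=e^{\psi(v)-vx},\qquad f_\infty(x)=e^p\mathbf 1_{\{x=0\}}. \tag{3.1}$$

For $0<v<\infty$, the law $P_v$ has mean $\psi'(v)\le m$ and variance $-\psi''(v)$. For an integer $T\ge1$ and nonnegative integers $X_1,X_2,\dots$, define

$$v_{k,T}=\begin{cases}sk/(T-k),&1\le k<T,\\ \infty,&k\ge T,\end{cases}\qquad\quad Z_{j,T}=\prod_{k=1}^{j-1}f_{v_{k,T}}(X_k). \tag{3.2}$$

This schedule makes the following sum independent of the $X_k$. The identity drives both the upper and the lower bound.

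**Lemma 1.** *For all values of $X_1,\dots,X_{T-1}$,*

$$\sum_{j=1}^T\Big(\log Z_{j,T}+s\sum_{k=j}^{T-1}X_k\Big)=\Psi_T:=\sum_{k=1}^{T-1}(T-k)\psi(v_{k,T}). \tag{3.3}$$

*Moreover, $\tfrac12\kappa T^2-2pT\le\Psi_T\le\tfrac12\kappa T^2$.*

*Proof.* The term $\psi(v_{k,T})-v_{k,T}X_k$ occurs in $T-k$ of the logarithms, and $sX_k$ occurs in $k$ of the inner sums. Since $(T-k)v_{k,T}=sk$, the variable $X_k$ cancels.

Let $g(z)=(1-z)\psi(sz/(1-z))$. This is the perspective of a concave function along a line, so it is concave. It satisfies $0\le g\le p$, $g(0)=g(1)=0$ and $\int_0^1g=\kappa/2$. The number $\Psi_T/T^2=T^{-1}\sum_kg(k/T)$ is a trapezoidal sum for this integral. It is at most the integral by concavity. The error is at most $2p/T$, because $g$ has total variation at most $2p$. ∎

### 3.2 The Request Rule

Assume the hypothesis of Theorem 2(a). Given a parameter $L\ge1$, set $R=\lceil(2L+4p)/\kappa\rceil$, so that $R\le KL$. Define

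$$w_T=\exp\Big\{-\frac{(L-\kappa T)^2}{2\kappa T}\Big\}\quad(1\le T<R),\qquad w_R=1,\qquad W_j=\max_{1\le T\le R}w_TZ_{j,T}. \tag{3.4}$$

Note that $W_j\ge Z_{j,R}>0$ for $j\le R$. An epoch with $Y_n>0$ is a *call*, and $X_k$ now denotes the attacker's gain in the period following the $k$-th call.

> **Rule.** At an epoch $n<\nu$ preceded by exactly $j-1$ calls, compute
> $$S_n=L-sD_n-\log W_j.$$
> If $S_n>0$, send $Y_n=\lceil S_n/\gamma\rceil$ requests. Otherwise do nothing.

The request grows as the margin shrinks. It is reduced when $W_j$ is large, that is, when the attacker has been unusually slow after the earlier calls. Such histories are rare, so they can be given less protection.

**Lemma 2.** *If $X_1,\dots,X_{R-1}$ are independent copies of $J$, then $\mathbb E[W_R]\le K$, uniformly in $L\ge1$.*

The proof is in Appendix A.

*Proof of Theorem 2(a).*

**The budget.** Suppose that the first $T\le R$ calls take place at $n_1<\cdots<n_T$. The margin is nonincreasing and $D_{n_T}\ge1$, so $D_{n_j}\ge\sum_{k=j}^{T-1}X_k$. Also $W_j\ge w_TZ_{j,T}$. By Lemma 1,

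$$0<\sum_{j=1}^TS_{n_j}\le T(L-\log w_T)-\tfrac12\kappa T^2+2pT. \tag{3.5}$$

For $T=R$ the right side is $R(L+2p-\kappa R/2)\le0$, which is impossible. So there are fewer than $R$ calls, and the rule is well defined.

For $T<R$ the right side of (3.5) equals $L^2/(2\kappa)+2pT$. Take $T$ to be the total number of calls. On every path,

$$\sum_{n<\nu}Y_n\le\frac{L^2}{2\gamma\kappa}+\Big(\frac{2p}\gamma+1\Big)R\le\frac{(L+K_1)^2}{2\gamma\kappa}$$

for a constant $K_1$. Choose $L=L_s-K_1$. Then (2.3) holds. We may assume $L\ge1$, since the claim is trivial for bounded $\eta$.

**The risk.** Let $\widehat W_n=W_j$, where $j-1$ is the number of calls before epoch $n$. From epoch $\nu$ on, count every epoch as a fictitious call until there are $R-1$ calls in all. The call epochs are stopping times, so $X_1,\dots,X_{R-1}$ are independent copies of $J$.

Each $Z_{j,T}$, read along the epochs $n$, is a bounded martingale. Hence $\widehat W_n$ is a bounded submartingale with final value $W_R$. By Lemma 2, for every stopping time $\tau$,

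$$\mathbb E[\widehat W_\tau;\ \tau<\infty]\le K. \tag{3.6}$$

At every epoch $n<\nu$ we have $\gamma Y_n\ge\max\{0,S_n\}$. Therefore (2.9) gives

$$r(D_n,Y_n)\le A\min\{e^{-sD_n},\ e^{-L}\widehat W_n\}.$$

Three kinds of epochs cover the sum (2.4).

1. Epochs with $D_n>L/s$ contribute at most $Au(0)\sum_{x>L/s}e^{-sx}\le Ke^{-L}$.
2. The calls contribute at most $KRe^{-L}$, by (3.6).
3. Consider the epochs without a call at a fixed margin $x\le L/s$. If such an epoch is followed by a zero gain, then $S_n$ is unchanged and there is again no call. So these epochs form a single run, on which $\widehat W_n$ is constant. The run starts at a stopping time, and its conditional mean length is $u(0)$. By (3.6) it contributes at most $Ke^{-L}$. There are at most $L/s$ such margins.

The total is at most $KLe^{-L}\le K\sqrt\eta\,e^{-L_s}$. ∎

### 3.3 The Lower Bound for All Strategies

Fix a strategy. A *history* is a possible sequence of margins $\omega=(D_0,\dots,D_n)$ with $D_n\ge1$. Let $P(\omega)$ be its probability and let $y(\omega)=\mathbb E[Y_n\mid\omega]$. The histories which end at $x$ have total probability $u(d-x)$.

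Future gains are independent of $\mathcal F_n$, so $y(\omega)=\mathbb E[Y_n\mid\omega']$ for every history $\omega'$ which extends $\omega$. Thus (2.3) gives, for every history $\omega'$,

$$\sum_{\omega\text{ a prefix of }\omega'}y(\omega)\le\eta. \tag{3.7}$$

*Proof of Theorem 2(b).* By (2.4), (2.9) and Jensen's inequality,

$$P\{\text{burst}\}\ge A\sum_{x\ge1}F(x),\qquad F(x):=\sum_{\omega\text{ ends at }x}P(\omega)e^{-sx-\gamma y(\omega)}. \tag{3.8}$$

**A slow attack, built backwards from the threshold.** Fix $T\ge1$. Under an auxiliary probability $Q$, let $X_1,\dots,X_{T-1}$ be independent, with $X_k$ of law $P_{v_{k,T}}$. Put

$$\Delta_j=1+\sum_{k=j}^{T-1}X_k\quad(1\le j\le T),\qquad E=\{\Delta_1\le d\}.$$

Markov's inequality gives $Q(E)\ge1-mT/d$.

On $E$, given the $X_k$, choose a history $\omega_1$ ending at $\Delta_1$ with probability $P(\omega_1)/u(d-\Delta_1)$. Extend it by the gains $X_1,\dots,X_{j-1}$ to a history $\omega_j$, which ends at $\Delta_j$. Define

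$$\Gamma_j=\frac{e^{-s\Delta_j-\gamma y(\omega_j)}}{Z_{j,T}}\ \text{ on }E,\qquad \Gamma_j=0\ \text{ off }E.$$

The history $\omega_j$ determines both $\omega_1$ and $X_1,\dots,X_{j-1}$, and these gains are independent of $\Delta_j$. Consequently, for a history $\omega$ with at least $j-1$ steps which ends at a possible value $x$ of $\Delta_j$,

$$Q\{E,\ \omega_j=\omega\mid\Delta_j=x\}=\frac{P(\omega)Z_{j,T}}{u(d-\Delta_1)},$$

where $Z_{j,T}$ and $\Delta_1$ are read from $\omega$. Summing over $\omega$ gives

$$F(x)\ge u_*\,\mathbb E_Q[\Gamma_j\mid\Delta_j=x]. \tag{3.9}$$

**Combining the epochs.** Let $\beta_1,\dots,\beta_T>0$ satisfy

$$\sum_{j=1}^T\beta_j\,Q\{\Delta_j=x\}\le1\quad\text{for every }x. \tag{3.10}$$

Then (3.9) gives $\sum_xF(x)\ge u_*\mathbb E_Q\sum_j\beta_j\Gamma_j$. On $E$, Lemma 1 and (3.7) give

$$\prod_{j=1}^T\Gamma_j\ge\exp\{-sT-\tfrac12\kappa T^2-\gamma\eta\}.$$

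The strategy was arbitrary, so the arithmetic–geometric mean inequality yields

$$q^*_\eta\ge Au_*\Big(1-\frac{mT}d\Big)\,T\Big(\prod_{j=1}^T\beta_j\Big)^{1/T}\exp\Big\{-s-\frac{\kappa T}2-\frac{\gamma\eta}T\Big\}. \tag{3.11}$$

**The weights.** Let $b_1=1$ and $b_j=Q\{X_{j-1}>0\}$ for $j\ge2$. The product $b_jQ\{\Delta_j=x\}$ is the probability that $j$ is the smallest index with $\Delta_j=x$. So the weights $b_j$ satisfy (3.10). The constant weights $1/T$ also satisfy it, and hence so do $\beta_j=\frac12(b_j+1/T)$.

With $i=T-j+1$, formula (3.1) gives $b_j\ge P\{J=1\}e^{-sT/i}$. Thus, for $T\ge3$,

$$-\frac1T\sum_{j=1}^T\log\beta_j\le K+\frac1T\sum_{i=1}^T\min\Big\{\frac{sT}i,\ \log T\Big\}\le K+s\log\log T,$$

where the last sum was split at $i=T/\log T$.

Take $T=\lceil\sqrt{2\gamma\eta/\kappa}\,\rceil$. Then $\kappa T/2+\gamma\eta/T\le L_s+\kappa/2$. For $d\ge2mT$, inequality (3.11) gives (b). ∎

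*Proof of Theorem 2(c).* The histories which end at their first visit to margin $1$ have total probability $u(d-1)/u(0)\ge u_*/u(0)$. Extend each of them by $j=0,\dots,T-1$ zero gains. This multiplies its probability by $e^{-pj}$, and all the resulting histories are distinct. By (2.10), Jensen's inequality, (3.7) and the arithmetic–geometric mean inequality,

$$q^*_\eta\ge K^{-1}T\exp\Big\{-\frac{p(T-1)}2-\frac{\gamma(\infty)\eta}T\Big\}.$$

Take $T=\lceil\sqrt{2\gamma(\infty)\eta/p}\,\rceil$. ∎

### 3.4 The Optimal Alliance

Let $c>0$ be the cost of reserving one request, and let $V$ be the token value lost in a burst. As in the cost matrix of [2], the expected cost is $c\eta+Vq$, where $q$ is the bursting probability. In the rest of the main text, $\gamma=\gamma(\ell)$ and $\kappa=\kappa(\ell)$.

**Corollary 1 (square law).** *Suppose that $\ell\in(0,\infty]$ exists. Let $\eta^1$ minimize $c\eta+Vq^1_\eta$, and let $\eta^*$ minimize $c\eta+Vq^*_\eta$, over all integers $\eta\ge0$. If $\Lambda=\log(V/c)\to\infty$ and $d/\Lambda\to\infty$, then*

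$$\eta^1\sim\frac\Lambda\gamma,\qquad \eta^*\sim\frac{\Lambda^2}{2\gamma\kappa}\sim\frac{\gamma}{2\kappa}\,(\eta^1)^2. \tag{3.12}$$

*The minimal costs are asymptotic to $c\eta^1$ and $c\eta^*$.*

*Proof.* Fix $\delta\in(0,1)$ and put $\eta_\pm=\lfloor(1\pm\delta)\Lambda^2/(2\gamma\kappa)\rfloor$. By Theorem 1, eventually $Vq^*_{\eta_+}\le c$ and $Vq^*_{\eta_-}\ge ce^{\delta\Lambda/3}$. The minimal cost is therefore at most $c(\eta_++1)$. Since $q^*_\eta$ is nonincreasing in $\eta$, every $\eta\le\eta_-$ costs more than this. Hence $\eta_-<\eta^*\le\eta_++1$, and the minimal cost is at least $c\eta_-$. The argument for $\eta^1$ is the same, with $\eta_\pm=\lfloor(1\pm\delta)\Lambda/\gamma\rfloor$. ∎

The next two corollaries show that the square root survives two natural changes of design.

**Corollary 2 (other observation processes).** *For every observation law with mean $\widetilde\alpha$, as $\eta\to\infty$ and $d/\sqrt\eta\to\infty$,*

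$$\limsup\frac{-\log q^*_\eta}{\sqrt\eta}\le\sqrt{2\lambda_c\widetilde\alpha\,\log\frac1{1-\varrho}}.$$

*Equality holds if and only if the observations are periodic.*

*Proof.* By Theorem 2(c), the left side is at most $\sqrt{2\gamma(\infty)p}$. Jensen's inequality gives $p=-\log\mathbb E[e^{-\lambda_cU}]\le\lambda_c\widetilde\alpha$, strictly unless $U$ is constant. For constant $U$, apply Theorem 1 with $\ell=\infty$. ∎

**Corollary 3 (longer service).** *Suppose that $\ell<\infty$ exists. Let each acceptance be valid for up to $h$ periods, with $h$ fixed. Let the defender also send requests one at a time and see each answer before the period starts. Then, as $\eta\to\infty$ and $d/\sqrt\eta\to\infty$, every strategy has bursting probability at least*

$$\exp\big\{-\big(\sqrt{2h\ell\kappa}+o(1)\big)\sqrt\eta\big\}.$$

*Proof.* The number of allies in service is known before each period, and these numbers sum to at most $h\eta$. They form a strategy of Section 2.1 with $\varrho=1$ and budget $h\eta$. Apply Theorem 2(b), where now $\gamma(s)=s$, and let $s\downarrow\ell$. ∎

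## 4. SPECIAL CASE: MEMORYLESS OBSERVATION PROCESS

### 4.1 The Bursting Probability

Let $U$ be exponential. Then $P\{J\ge x\}=e^{-\ell x}$ for integers $x\ge0$, and

$$\ell=\log\Big(1+\frac1m\Big),\qquad \gamma=-\log\Big(1-\frac{\varrho}{1+m}\Big). \tag{4.1}$$

The law $P_v$ is geometric with ratio $e^{-\ell-v}$, so $\psi'(v)=1/(e^{\ell+v}-1)$. Substituting $v=\ell z/(1-z)$ in (2.7) and integrating by parts gives

$$\kappa=\ell^2\int_0^\infty\frac{\psi'(v)}{(\ell+v)^2}\,dv=\ell^2\int_\ell^\infty\frac{dt}{t^2(e^t-1)}<\frac12. \tag{4.2}$$

**Theorem 3.** *For memoryless observations, $q^1_\eta=e^{-\gamma\eta}$. As $\eta\to\infty$, uniformly in $d\ge K\sqrt\eta$,*

$$\log q^*_\eta=-\sqrt{2\gamma\kappa\eta}+\tfrac12\log\eta+O(\log\log\eta). \tag{4.3}$$

*The rule of Section 3.2 with $s=\ell$ attains (4.3).*

*Proof.* Here $r(x,\eta)=P\{J\ge x\}e^{-\gamma\eta}$, and $\sum_{x=1}^du(d-x)P\{J\ge x\}=P\{\nu<\infty\}=1$. So (2.5) gives the first claim. Parts (a) and (b) of Theorem 2 both apply with $s=\ell$ and $A=1$, and they give the rest. ∎

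### 4.2 Numerical Practice

The lower bound can be used at finite size. In the memoryless case $u(0)=1+1/m$ and $u(x)=1/m$ for $x\ge1$. Also $b_j=e^{-\ell T/(T-j+1)}$ for $j\ge2$. Take $\beta_j=b_j$ in (3.11) and use $\kappa<1/2$. For every integer $1\le T\le d/m$,

$$q^*_\eta\ge\Big(1-\frac{mT}d\Big)\frac Tm\,\exp\Big\{-\ell\Big(1+\sum_{i=1}^{T-1}\frac1i\Big)-\frac T4-\frac{\gamma\eta}T\Big\}. \tag{4.4}$$

The example in [2] has $N=60{,}000$, $C_0=150$, $\varrho=0.7$ and an alliance of $7{,}000$ members. We read its gain of $50$ blocks per period as the mean $m$. Then $d=29{,}850$, $\ell\approx0.019803$ and $\gamma\approx0.0138206$. The values below come from Theorem 3 and (4.4), and not from the approximations used in [2].

| Defender | Requests $\eta$ | $T$ in (4.4) | Bursting probability |
|---|---|---|---|
| Knows $t_{\nu-1}$ | 7,000 | – | less than $10^{-42}$ |
| Any strategy without foresight | 7,000 | 20 | more than $1.8\times10^{-5}$ |
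| Any strategy without foresight | 600,000 | 182 | more than $6\times10^{-40}$ |

**Table 1.** Bursting probabilities for memoryless observations and one-period service

In this example, even ten requests for every node of the network cannot match 7,000 requests made with foresight.

## 5. CONCLUSION

This paper has replaced the decision moment of the SABGG by decisions which use only the past. With one-period service, a positive tail rate and a large initial margin, the security exponent falls from $\gamma\eta$ to $\sqrt{2\gamma\kappa\eta}$, and the optimal alliance is squared up to an explicit constant. A likelihood-ratio rule attains this exponent and never exceeds the budget.

Two points are not settled here. In the memoryless case the upper and lower bounds differ by a factor of order $(\log\eta)^\ell$. For $\ell=0$, Theorem 1 shows only that the exponent is $o(\sqrt\eta)$. An attacker who chooses its speed in response to the requests is a further topic for research.

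## APPENDIX A. PROOF OF LEMMA 2

Write $Z_T=Z_{R,T}$. This is the density of the product law $Q_T=\bigotimes_{k<R}P_{v_{k,T}}$ with respect to the law of $(X_1,\dots,X_{R-1})$, so $\mathbb E[Z_T]=1$. We first show that neighboring densities are close.

The hypothesis of Theorem 2(a) gives $\mathbb E[J^2]<\infty$. Since $J$ is an integer,

$$-\psi''(t)\le e^{\psi(t)}\mathbb E[J^2e^{-tJ}]\le e^p\,\mathbb E[J^2]\,e^{-t}.$$

For $0<v'\le v<\infty$, the Kullback–Leibler divergence therefore satisfies

$$\begin{aligned}\mathrm{KL}(P_v\Vert P_{v'})&=\psi(v)-\psi(v')-(v-v')\psi'(v)\\&=\int_{v'}^v(t-v')\big(-\psi''(t)\big)\,dt\ \le\ Ke^{-v'}\min\{(v-v')^2,1\}.\end{aligned} \tag{A.1}$$

Letting $v\to\infty$ shows that the bound also holds for $\mathrm{KL}(P_\infty\Vert P_{v'})=p-\psi(v')$.

Let $1\le T\le R-2$, and apply (A.1) with $v=v_{k,T}$ and $v'=v_{k,T+1}$.

- If $k=T-i$ with $1\le i<T$, then $v-v'\le sT/i^2$ and $v'\ge sT/(2i)-s$. The divergence is at most $KT^{-2}(T/i)^4e^{-sT/(2i)}\le KT^{-2}$.
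- If $k=T$, then $v'=sT$, and the divergence is at most $Ke^{-sT}$.
- If $k>T$, the two laws coincide.

Adding these terms gives $\mathrm{KL}(Q_T\Vert Q_{T+1})\le K/T$. Pinsker's inequality [13, Lemma 11.6.1] states that $\Vert Q-Q'\Vert_1\le\sqrt{2\,\mathrm{KL}(Q\Vert Q')}$, with natural logarithms. Hence

$$\mathbb E|Z_{T+1}-Z_T|\le KT^{-1/2}. \tag{A.2}$$

Next, by telescoping,

$$W_R\le Z_R+w_1Z_1+\sum_{T=1}^{R-2}\Big(|w_{T+1}-w_T|\,Z_{T+1}+w_T|Z_{T+1}-Z_T|\Big).$$

The function $T\mapsto(L-\kappa T)^2/T$ is convex. So $w_1,\dots,w_{R-1}$ is a unimodal sequence in $(0,1]$, and its total variation is at most $2$. With (A.2),

$$\mathbb E[W_R]\le4+K\sum_{T<R}w_TT^{-1/2}.$$

Finally, $R\le KL$ gives $w_T\le\exp\{-(T-L/\kappa)^2/(KL)\}$ for $T<R$. The terms with $T\ge L/(2\kappa)$ sum to at most $KL^{-1/2}\cdot\sqrt L=K$. The other terms sum to at most $KLe^{-L/K}$, which is bounded. ∎
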